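\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionprime}{Assumption 3$'$}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ecf}{\mathcal{C}}
\newcommand{\vol}{\mathcal{V}}
\newcommand{\toP}{\overset{\mathcal{P}}{\rightarrow}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Oracle Property of Cross-Fitted\\[2pt]
Entropy Estimates Under Generative Exposure Mappings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Inference on the direction of a generative exposure mapping rests on a theorem of Purkayastha and Song. It states that a cross-fitted entropy estimate, built from the self-consistent density estimator, lies within $o_P(n^{-1/2})$ of the oracle estimate that uses the true density. We give a self-contained proof of about one page. Markov's inequality, applied to the held-out likelihood ratio and to its reciprocal, replaces the usual expansion and the separate bounds on bias and variance. One Fourier estimate supplies the required rate of density estimation. The original hypotheses, read to the letter, contradict one another. We therefore take the Fourier transform over the support and put the condition on the filter in a form that can be met. No assumption on the densities is added, and for low-pass filters of volume $o(\sqrt n)$ our condition is necessary as well as sufficient.

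\vspace{6pt}
\noindent{\it Key words and phrases:} cross-fitting, differential entropy, empirical characteristic function, likelihood ratio.
\end{quotation}

\section{Introduction}

When an outcome $Y$ is generated from an exposure $X$, the two marginal distributions can carry a trace of the direction of the mechanism. \citet{PS} measure this trace by the difference of the marginal entropies. They fit each density on one half of the data with the self-consistent estimator (SCE) of \citet{BP}, average its logarithm over the other half, and then exchange the halves. Their main inferential result, Theorem 4 of that paper, says that estimating the densities has no first-order effect. We call this the \emph{oracle property}. Their central limit theorem and their test of direction follow from it.

Entropy estimation by data-splitting goes back to \citet{GM}. The simplest proof of an oracle property that we know is the influence function argument of \citet{Robins}, written out in a self-contained form by \citet[Appendix B]{Kand}; see \citet{Chern} for the general theory of cross-fitting. One takes a von Mises expansion, bounds its remainder to control the conditional bias, and uses mean-square continuity of the influence function to control the conditional variance. An $L^2$ rate $o_P(n^{-1/4})$ for the density estimator must then be supplied separately. The consistency theorems for the SCE \citep{BP,fastMI} state no such rate. \citet{ADD} give risk bounds for a related estimator that thresholds the empirical characteristic function, and \citet{Ghosh} obtain an oracle property for entropy estimation by maximum likelihood over Gaussian mixtures. The proof of \citet{PS} is in their online supplement. We use nothing from it and have not compared it with ours; our benchmark for simplicity is the argument just described.

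Our proof has two steps. First, the error relative to the oracle is exactly a normalized log-likelihood ratio. Both this ratio and its reciprocal have explicit means, so Markov's inequality confines the error between zero and a chi-square divergence, up to $O_P(1/n)$. Nothing is expanded, and no moment of a logarithm is computed. Second, the shrinkage and thresholding in the SCE move each empirical Fourier coefficient by at most $2/\sqrt n$. Together with summability of the true coefficients, this gives uniform consistency and the $n^{-1/4}$ rate at once. The tools are classical. Markov's inequality for powers of a likelihood ratio is used by \citet{Chernoff} and \citet{WS}, and with a split sample by \citet{WRB}. Dividing coefficients at the noise level is standard in the analysis of thresholding \citep{DJ}. Our contribution is the observation that these tools are enough.

One qualification is needed. No density and no filter satisfy the hypotheses of the original theorem exactly as printed, so the printed implication is true but empty. We do not count that observation as a proof. We prove the same conclusion under a consistent form of the hypotheses, in which the Fourier transform is taken over the support and the condition on the filter is restated. Section~\ref{sec:sharp} gives the reason for each change.

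Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:est} states the theorem and the two lemmas behind it. Section~\ref{sec:sharp} compares our hypotheses with the original ones. All proofs are in the Supplementary Materials at the end of this note.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Entropy and the asymmetry coefficient}

Let $X$ and $Y$ have densities $f_X$ and $f_Y$. The entropy of $X$ is $H(X)=-\E\ln f_X(X)$, and the asymmetry coefficient is $C_{X\to Y}=H(X)-H(Y)$. In a generative exposure mapping, $Y=g(X)$ or $Y=g(X)+\epsilon$. Our results allow any dependence between $X$ and $Y$. We set $\ln y=-\infty$ for $y\le 0$.

\subsection{Fourier analysis on the support}

Each variable is supported on a known compact interval. An affine change of variable adds the same constant to an entropy and to its estimates, so for a generic density $f$ we take this interval to be $\mathcal X=[0,1]$. The Fourier transform of $f$ is
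\[
\phi(t)=\int_0^1 e^{2\pi itx}f(x)\,dx,\qquad t\in\mathbb Z .
\]
The volume $\vol(A)$ of a set $A$ of frequencies is its cardinality, and $\bar A$ is its complement. The use of Fourier series for the SCE on an interval was suggested by \citet[Section 4]{BP}.

\section{Estimation and inference}
\label{sec:est}

We number the assumptions as in \citet{PS}. Their Assumption 1 concerns the function $g$ and plays no part here.

\subsection{The self-consistent density estimator}

Let $X_1,\dots,X_n$, $n\ge3$, be independent with density $f$. Define the empirical characteristic function and the set of frequencies above the threshold by
\[
\ecf(t)=\frac1n\sum_{j=1}^n e^{2\pi itX_j},\qquad
B_n=\Big\{t:|\ecf(t)|^2\ge\frac{4(n-1)}{n^2}\Big\}.
\]
A \emph{filter} is a finite symmetric set $A_n\subset B_n$ that contains $0$ and is chosen measurably from the sample. The SCE is $\hat f(x)=\sum_t\hat\phi(t)e^{-2\pi itx}$, where $\hat\phi=\hat\kappa\,\ecf$ and
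\begin{equation}\label{eq:kappa}
\hat\kappa(t)=\frac{n}{2(n-1)}\left[1+\sqrt{1-\frac{4(n-1)}{|n\ecf(t)|^2}}\,\right]\quad(t\in A_n),
\qquad \hat\kappa(t)=0\quad(t\notin A_n).
\end{equation}
The function $\hat f$ is real by symmetry, and $\int_0^1\hat f=\hat\phi(0)=1$. We write $R_n=B_n\setminus A_n$ for the frequencies that pass the threshold but are discarded by the filter.

\setcounter{assumption}{1}
\begin{assumption}\label{a:sum}
The density $f$ is square-integrable and $\sum_t|\phi(t)|<\infty$.
\end{assumption}

\begin{assumptionprime}
\textup{(a)} There are non-random sets $W_n$ with $\vol(W_n)/\sqrt n\to0$ and $P(A_n\subset W_n)\to1$.
\textup{(b)} $\sqrt n\sum_{t\in R_n}|\phi(t)|^2\toP0$.
\end{assumptionprime}

\setcounter{assumption}{3}
\begin{assumption}\label{a:cont}
The density $f$ is continuous on $\mathcal X$.
\end{assumption}

\begin{lemma}\label{lem:sce}
Under Assumptions \ref{a:sum}, 3\,$'$ and \ref{a:cont},
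\[
\|\hat f-f\|_\infty\toP0\qquad\text{and}\qquad\sqrt n\,\|\hat f-f\|_2^2\toP0 .
\]
\end{lemma}

\begin{remark}\label{rem:examples}
Assumption 3$'$ excludes no density. For every $f$ satisfying Assumption~\ref{a:sum}, it holds for $A_n=B_n\cap\{t:|\phi(t)|>n^{-1/2}\}$, by \eqref{eq:tail} below. There is also a single filter that serves all $f$ with $\sum_t|t|^{2\beta}|\phi(t)|^2<\infty$ for some $\beta>1/2$. Take $A_n=B_n\cap[-T_n,T_n]$ with $T_n=\sqrt n/\ln n$. Then Assumption~\ref{a:sum} follows from the Cauchy--Schwarz inequality, (a) is clear, and the quantity in (b) is $O(\sqrt n\,T_n^{-2\beta})=o(1)$.
\end{remark}

\subsection{Cross-fitting and the oracle property}

Split $2n$ independent copies $(X_j,Y_j)$ of $(X,Y)$ into the folds $\mathcal D_1$ ($j\le n$) and $\mathcal D_2$ ($j>n$). Let $\hat f_{X;k}$ be the SCE of $f_X$ computed from $\mathcal D_k$. The cross-fitted and oracle estimates of $H(X)$ are
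\[
\hat H(X)=-\frac1{2n}\sum_{j=1}^n\big\{\ln\hat f_{X;2}(X_j)+\ln\hat f_{X;1}(X_{n+j})\big\},
\qquad
H_0(X)=-\frac1{2n}\sum_{j=1}^{2n}\ln f_X(X_j).
\]
Define $\hat H(Y)$ and $H_0(Y)$ in the same way, and put $\hat C_{X\to Y}=\hat H(X)-\hat H(Y)$.

\begin{assumption}\label{a:pos}
On their supports, $f_X$ and $f_Y$ are bounded and are at least some constant $c>0$.
\end{assumption}

\begin{theorem}\label{thm:main}
If Assumptions \ref{a:sum}, 3\,$'$, \ref{a:cont} and \ref{a:pos} hold for both variables and both folds, then
\[
\sqrt n\begin{pmatrix}\hat H(X)-H_0(X)\\ \hat H(Y)-H_0(Y)\end{pmatrix}\toP0
\qquad\text{as }n\to\infty .
\]
\end{theorem}

The passage from Lemma~\ref{lem:sce} to Theorem~\ref{thm:main} is a finite-sample inequality. For independent $Z_1,\dots,Z_n$ with density $f$, and a function $q$, write
\[
\Delta(q)=\frac1n\sum_{j=1}^n\{\ln f(Z_j)-\ln q(Z_j)\}.
\]

\begin{lemma}\label{lem:lr}
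Let $f$ and $q$ be fixed positive densities on $\mathcal X$, and let $u>0$. With probability at least $1-2e^{-u}$,
\[
-\frac un\le\Delta(q)\le\int_{\mathcal X}\frac{(f-q)^2}{q}+\frac un .
\]
\end{lemma}

Theorem~\ref{thm:main} yields the limit law used to test for direction.

\begin{corollary}\label{cor:clt}
Under the assumptions of Theorem~\ref{thm:main},
\[
\sqrt n\,(\hat C_{X\to Y}-C_{X\to Y})\overset{\mathcal D}{\rightarrow}N(0,\sigma_C^2),
\qquad
\sigma_C^2=\tfrac12\operatorname{Var}\{\ln f_Y(Y)-\ln f_X(X)\}.
\]
A consistent estimate of $\sigma_C^2$ is half the sample variance of the $2n$ values $\ln\hat f_Y(Y_j)-\ln\hat f_X(X_j)$, each computed with the estimates from the other fold.
\end{corollary}

Parts I--III of the Supplementary Materials make up the whole proof of Theorem~\ref{thm:main}, and Part IV proves the corollary.

\begin{remark}
Assumptions \ref{a:sum} and \ref{a:cont} force $f(0)=f(1)$. To avoid this, replace $e^{\pm2\pi itx}$ by $\cos(\pi tx)$ in the definitions of $\phi$, $\ecf$ and $\hat f$, still summing over $t\in\mathbb Z$. The inversion formula and Parseval's identity keep their form, so the proof is unchanged. The second filter of Remark~\ref{rem:examples} then covers every positive Lipschitz density, with $\beta=1$. An example is the mapping $Y=e^X$ with $X$ uniform on $[0,1]$.
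\end{remark}

\section{Relation to the original hypotheses}
\label{sec:sharp}

\subsection{The statement as printed}

\citet{PS} state their Theorem 4 under Assumptions \ref{a:sum}, \ref{a:cont} and \ref{a:pos}, with Fourier integrals over $\mathbb R$. Their Assumption 3 asks that the low-pass filter satisfy
\begin{equation}\label{eq:printed}
\vol(A_n)\to\infty,\qquad \vol(A_n)/\sqrt n\to0,\qquad \vol(\bar A_n)\to0 .
\end{equation}
These conditions conflict in two ways. First, a density on $\mathbb R$ with an integrable transform agrees almost everywhere with a continuous function that vanishes at infinity. That function takes values in $(0,c)$ on a nonempty open set, contrary to Assumption~\ref{a:pos}. Taking the transform over the support removes this conflict and retains all three assumptions on the density. Second, $\vol(A_n)+\vol(\bar A_n)=\infty$, so the last two limits in \eqref{eq:printed} cannot both hold.

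Assumption 3$'$ relaxes \eqref{eq:printed} one clause at a time. The first limit is dropped. The second limit implies (a) whenever the filter is low-pass in the sense that $\max A_n=O_P\{\vol(A_n)\}$. Indeed, $\max A_n=o_P(\sqrt n)$ in that case, so $W_n=\{t:|t|\le T_n\}$ works for some non-random $T_n=o(\sqrt n)$. The filter of \citet{BP}, which fills half of an interval centered at the origin, is of this kind. So is the contiguous filter of \citet{OBrien} adopted in \citet{fastMI}. Finally, the third limit would make $R_n\subset\bar A_n$ eventually empty, which implies (b).

\subsection{Sharpness}

The next result shows that (b) cannot be weakened, and that (a) cannot be reduced to a bound on $\vol(A_n)$ alone. It also shows that the first conflict above cannot be resolved by staying on $\mathbb R$ and dropping integrability of $\phi$. The result is not used in the proof of Theorem~\ref{thm:main}.

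\begin{proposition}\label{prop:sharp}
\textup{(i)} Let Assumptions \ref{a:sum}, 3\,$'$\textup{(a)}, \ref{a:cont} and \ref{a:pos} hold for $X$ in both folds. Then $\sqrt n\{\hat H(X)-H_0(X)\}\toP0$ if and only if Assumption 3\,$'$\textup{(b)} holds in both folds.

\textup{(ii)} For $X$ uniform on $[0,1]$, there is a filter with $\vol(A_n)=3$ that satisfies Assumption 3\,$'$\textup{(b)} and gives $P\{\hat H(X)=\infty\}\to1$.

\textup{(iii)} Let $X$ be uniform on $[0,1]$, and compute the SCE with Fourier integrals over $\mathbb R$. For any filters $A_n\subset[-T_n,T_n]$ with non-random $T_n=o(\sqrt n)$, we have $\sqrt n\{\hat H(X)-H_0(X)\}\toP\infty$.
\end{proposition}

\section{Concluding remarks}

The oracle property comes from normalization. Since $\hat f$ has mass one on the support, the held-out likelihood ratio has conditional mean one whenever $\hat f$ is positive, and there is no first-order term to estimate. Lemma~\ref{lem:lr} uses no other feature of the SCE. It therefore gives the oracle property for any positive, normalized density estimator with $\int(f-\hat f)^2/\hat f=o_P(n^{-1/2})$. We have not treated supports with unknown endpoints, or densities that approach zero, which Assumption~\ref{a:pos} excludes. Nor have we revisited the noise bound and the almost sure consistency statements in Theorems 1--3 of \citet{PS}, none of which is needed here.

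\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{I. Proof of Lemma~\ref{lem:sce}}

We first check that
\begin{equation}\label{eq:move}
|\hat\phi(t)-\ecf(t)|\le2/\sqrt n\qquad\text{for all }t\notin R_n .
\end{equation}
For $t\notin B_n$ we have $\hat\phi(t)=0$ and $|\ecf(t)|\le2/\sqrt n$. For $t\in A_n$, put $z=4(n-1)/|n\ecf(t)|^2\le1$. The expression in \eqref{eq:kappa} increases with $|\ecf(t)|$ and equals one at $|\ecf(t)|=1$. Since $\sqrt{1-z}\ge1-z$, it follows that $1-z\le\hat\kappa(t)\le1$. Hence $|\hat\phi(t)-\ecf(t)|\le\sqrt z\,|\ecf(t)|\le2/\sqrt n$.

By Assumption~\ref{a:sum} and dominated convergence, $\delta_n=\sum_t\min\{|\phi(t)|,n^{-1/2}\}\to0$. The set $S_n=\{t:|\phi(t)|>n^{-1/2}\}$ satisfies
\begin{equation}\label{eq:tail}
\vol(S_n)\le\sqrt n\,\delta_n,\qquad
\sum_{t\notin S_n}|\phi(t)|\le\delta_n,\qquad
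\sum_{t\notin S_n}|\phi(t)|^2\le\frac{\delta_n}{\sqrt n}.
\end{equation}
By the first bound we may enlarge $W_n$ to contain $S_n$ and still have $\vol(W_n)=o(\sqrt n)$.

Using \eqref{eq:move} off $R_n$ and $\hat\phi=0$ on $R_n$, we obtain
\[
\sum_{W_n}|\hat\phi-\phi|^2\le\sum_{W_n}\Big(2|\ecf-\phi|^2+\frac8n\Big)+\sum_{R_n}|\phi|^2=o_P(n^{-1/2}).
\]
Here the first sum on the right has mean at most $10\vol(W_n)/n$, because $\E|\ecf(t)-\phi(t)|^2\le1/n$, and the second is covered by (b). The Cauchy--Schwarz inequality now gives $\sum_{W_n}|\hat\phi-\phi|\le\{\vol(W_n)\,o_P(n^{-1/2})\}^{1/2}=o_P(1)$.

With probability tending to one, $\hat\phi$ vanishes off $W_n$, and then \eqref{eq:tail} bounds the remaining terms. By Assumptions \ref{a:sum} and \ref{a:cont}, $f$ equals its Fourier series at every point. Therefore
\[
\|\hat f-f\|_\infty\le\sum_t|\hat\phi-\phi|=o_P(1),\qquad
\|\hat f-f\|_2^2=\sum_t|\hat\phi-\phi|^2=o_P(n^{-1/2}).\tag*{$\square$}
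\]

\subsection*{II. Proof of Lemma~\ref{lem:lr}}

Put $\chi^2=\int(f-q)^2/q=\int f^2/q-1$. By independence,
\[
\E e^{-n\Delta(q)}=\Big(\int q\Big)^n=1,\qquad
\E e^{n\Delta(q)}=\Big(\int\frac{f^2}q\Big)^n\le e^{n\chi^2}.
\]
By Markov's inequality, each of the events $n\Delta(q)<-u$ and $n\Delta(q)>n\chi^2+u$ has probability at most $e^{-u}$.\hfill$\square$

\subsection*{III. Proof of Theorem~\ref{thm:main}}

Each difference $\hat H-H_0$ is the average of two terms $\Delta(\hat f)$, where $\hat f$ is computed from one fold and $Z_1,\dots,Z_n$ come from the other. By Lemma~\ref{lem:sce} and Assumption~\ref{a:pos}, the event $\{\inf\hat f\ge c/2\}$ has probability tending to one. On this event $\hat f$ is a positive density. Condition on the fold that determines $\hat f$, and apply Lemma~\ref{lem:lr} with $q=\hat f$ and $u=\ln n$. With probability tending to one,
\[
\sqrt n\,|\Delta(\hat f)|\le\frac2c\sqrt n\,\|\hat f-f\|_2^2+\frac{\ln n}{\sqrt n}.
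\]
The right side tends to zero in probability by Lemma~\ref{lem:sce}.\hfill$\square$

\subsection*{IV. Proof of Corollary~\ref{cor:clt}}

The variables $\xi_j=\ln f_Y(Y_j)-\ln f_X(X_j)$ are bounded, independent and identically distributed, with mean $C_{X\to Y}$. Theorem~\ref{thm:main} gives $\hat C_{X\to Y}=(2n)^{-1}\sum_{j=1}^{2n}\xi_j+o_P(n^{-1/2})$, and the central limit theorem applies. By Lemma~\ref{lem:sce} and Assumption~\ref{a:pos}, the held-out values differ from the $\xi_j$ by $o_P(1)$, uniformly in $j$. Their sample variance therefore converges in probability to $\operatorname{Var}(\xi_1)$.\hfill$\square$

\subsection*{V. Proof of Proposition~\ref{prop:sharp}}

We use the bound $0\le\hat\kappa\le1$ from Part I.

\medskip\noindent(i) Sufficiency was shown in Part III. For necessity, let $K=1+\sum_t|\phi(t)|$, so that $f\le K$. The sum $\sum_{W_n}|\ecf-\phi|$ has mean at most $\vol(W_n)/\sqrt n\to0$. Hence $\|\hat f\|_\infty\le\sum_{W_n}|\ecf|\le K$ with probability tending to one. On this event put $s=c/(4K)$ and $q=(1-s)f+s\hat f$. Then $q$ is a density with $c/2\le q\le K$, and concavity of the logarithm gives $\Delta(q)\le s\Delta(\hat f)$. Moreover,
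\[
h^2:=\int(\sqrt q-\sqrt f)^2\ge\frac{s^2}{4K}\|\hat f-f\|_2^2 .
\]
As in \citet{WS}, given the fold that determines $\hat f$, the mean of $e^{-n\Delta(q)/2}$ is $(1-h^2/2)^n\le e^{-nh^2/2}$. By Markov's inequality, $\Delta(q)\ge h^2-2(\ln n)/n$ with conditional probability at least $1-1/n$. Thus, with probability tending to one,
\[
\Delta(\hat f)\ge\frac s{4K}\|\hat f-f\|_2^2-\frac{2\ln n}{sn}
\ge\frac s{4K}\sum_{R_n}|\phi|^2-\frac{2\ln n}{sn}.
\]
Averaging over the two folds shows that the oracle property forces (b) in each.

\medskip\noindent(ii) Here $\phi(t)=0$ for $t\ne0$, so (b) holds for every filter. By Dirichlet's theorem on simultaneous approximation, there are positive integers $t$ for which $tX_1,\dots,tX_n$ are all arbitrarily close to integers. Hence there is a least positive $\tau\in B_n$ with $|\ecf(\tau)|\ge0.9$. Take $A_n=\{0,\pm\tau\}$. Then $\hat f(x)=1+2|\hat\phi(\tau)|\cos(2\pi\tau x+\theta)$ for some $\theta$, and $|\hat\phi(\tau)|\ge3/4$ for large $n$ by \eqref{eq:move}. So $\hat f<0$ on a set of length at least $\pi^{-1}\arccos(2/3)>1/4$. The other fold misses this set with probability at most $(3/4)^n$.

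\medskip\noindent(iii) Now $t$ ranges over $\mathbb R$, $\hat f(x)=\int\hat\phi(t)e^{-2\pi itx}dt$, and $|\phi(t)|^2=\sin^2(\pi t)/(\pi t)^2$ has integral one. We may enlarge $T=T_n$ so that $T\to\infty$. By Plancherel's identity,
\[
m:=\int_0^1\hat f=\int_{-T}^T\hat\kappa\operatorname{Re}(\ecf\bar\phi).
\]
We have $\hat\kappa\operatorname{Re}(\ecf\bar\phi)\le\operatorname{Re}(\ecf\bar\phi)+|\ecf-\phi|^2$, since the right side is nonnegative and is at least $\operatorname{Re}(\ecf\bar\phi)$. Hence
\[
1-m\ge\int_{|t|>T}|\phi|^2-\operatorname{Re}\int_{-T}^T(\ecf-\phi)\bar\phi-\int_{-T}^T|\ecf-\phi|^2 .
\]
The first integral is asymptotic to $1/(\pi^2T)$. The second is the centered sample mean of $\psi(X_j)$, where $\psi(x)=\int_{-T}^Te^{2\pi itx}\bar\phi(t)\,dt$. It is $O_P(n^{-1/2})$ because $\int|\psi|^2\le1$. The third has mean at most $2T/n$. Since $T=o(\sqrt n)$, we conclude that $\sqrt n(1-m)\toP\infty$.

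Finally, $-\ln y\ge1-y$ gives $\Delta(\hat f)\ge1-n^{-1}\sum_j\hat f(Z_j)$. Given $\hat f$, the right side has mean $1-m$ and variance at most $n^{-1}\int_{-T}^T|\ecf|^2=O_P(1/n)$. Therefore $\sqrt n\,\Delta(\hat f)\toP\infty$ in each fold.\hfill$\square$

\end{document}
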